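# Sharp Evaluation Complexity of KKT Residual Minimization for Jointly Monotone Parametric Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations of the Lagrangian gradient and the constraint values are needed to make the mean-square KKT residual of a convex parametric program small on a uniform grid. We assume a Lipschitz KKT operator, bounded KKT points, a fixed number $d$ of parameters, and a joint monotonicity condition. The latter holds when the parameters enter smoothly through the objective and the right-hand sides. For small $\varepsilon$ and $n^d$ test parameters with $n\le 1/\varepsilon$, the cost of accuracy $\varepsilon$ has exact order
$$\varepsilon^{-1}\sum_{k\in\{0,\dots,n-1\}^d}(1+\varepsilon\|k\|^2)^{-1}.$$
The lower bound covers randomized methods and lets the number of variables be arbitrarily large. For $d\ge3$, a piecewise constant function with residual at most $\varepsilon$ on the whole parameter cube costs $\Theta(\varepsilon^{-d})$ evaluations. This is a bounded average number per test parameter, although one instance alone costs $\Theta(1/\varepsilon)$. The corresponding cost is $\Theta(\varepsilon^{-3/2})$ for $d=1$, and for $d=2$ we determine it up to one logarithmic factor. Strong convexity is not assumed, and the solutions need not be unique or continuous.

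**Keywords** Parametric optimization · KKT residual · Oracle complexity · Anchored extragradient method · Graph Laplacian

**Mathematics Subject Classification** 90C31 · 90C25 · 90C60

## 1 Introduction

This paper concerns the cost of approximating the primal and dual solutions of a convex optimization problem as functions of $d$ parameters. Our starting point is the work of De Marchi, Dreves, Gerdts, Gottschalk and Rogovs [5]. They regard the solution of individual instances as too expensive and instead minimize the sum of squared KKT residuals over a set of test parameters. They also expect that adding a test parameter takes only a few iterations. However, their main theorem shows that a stationary point of the sum solves every test instance. This raises the question whether treating the instances jointly saves any work, and how much.

Two established approaches serve for comparison. The first follows the solution along the parameter, see [10]. For strongly convex unconstrained problems with one parameter and Lipschitz Hessians, Liu and Grigas [13] reach a uniform residual $\varepsilon$ with $O(1/\varepsilon)$ gradient and Hessian evaluations. Dong, Grigas and Gupta [7] fit basis functions by stochastic gradient steps and obtain large savings for strongly convex problems with smooth solution paths. Zuliani and Açıkmeşe [20] combine sensitivities with a residual test for nondegenerate, strongly convex quadratic programs. Such assumptions already fail for linear programs, whose solutions and multipliers can jump.

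The second approach solves the instances on a grid. The necessary number of grid points is studied in [9, 14], and the trade-off between stored solutions and online iterations in [16]. For a single convex program, anchored extragradient methods reach residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations [4, 12, 19]. This order is optimal already for linear equations [15]. A grid of spacing $\varepsilon$ therefore costs $O(\varepsilon^{-d-1})$ evaluations. We know of no better bound without regularity of the solutions.

We show that joint treatment saves up to the full factor $1/\varepsilon$, under a monotonicity condition that covers parameters in the objective and the right-hand sides. For a grid of spacing proportional to $\varepsilon$, the orders are as follows.

| Task | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Separate solution of the instances | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-d-1}$ |
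| Mean-square residual, upper and lower bound | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}\log\frac1\varepsilon$ | $\varepsilon^{-d}$ |
| Uniform residual, upper bound | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}\log^2\frac1\varepsilon$ | $\varepsilon^{-d}$ |

The basic method visits each test parameter once. It interpolates the earlier solutions and residuals, and then takes anchored extragradient steps. Its cost is governed by the Green's function of the grid, which explains the transition at $d=2$. Related savings are known for parametric integration [11] and cascadic multigrid [3], where they rest on regularity of the function being computed.

Section 2 states the assumptions. Section 3 treats the least-squares residual and Sect. 4 the uniform residual. Section 5 proves the lower bounds and shows that the savings can vanish when the parameter enters a constraint matrix. Section 6 lists what remains open.

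## 2 Problem Setting

For $p\in P:=[0,1]^d$ consider
$$\min_x f(x,p)\quad\text{s.t.}\quad h(x,p)=0,\quad g(x,p)\le0. \tag{1}$$
Write $z=(x,\lambda,\mu)\in\mathbb R^m$ and $L(z,p)=f+\lambda^\top g+\mu^\top h$. With the Fischer–Burmeister function $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$, define the residual and the KKT operator by
$$F(z,p):=\big(\nabla_xL,\ h,\ (\varphi(-g_j,\lambda_j))_j\big),\qquad A(z,p):=(\nabla_xL,\,-g,\,-h).$$
An *evaluation* is the computation of $A$ at one pair $(z,p)$. Vector norms are Euclidean. The constants in $O$, $\lesssim$ and $\asymp$ depend only on $d$. Put
$$Z:=\{z\mid\lambda\ge0,\ \|z\|\le2\}.$$

**Assumption 1** For every $p\in P$, the functions $f(\cdot,p)$ and $g_j(\cdot,p)$ are convex and differentiable, $h(\cdot,p)$ is affine, and there is a KKT point of norm at most one. On $Z\times P$,
$$\|A(z,p)-A(z',p')\|\le\|z-z'\|+\|p-p'\|.$$

Convexity makes $A(\cdot,p)$ monotone for $\lambda\ge0$. The second assumption asks that $A$ can be completed to an operator that is monotone in $(z,p)$.

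**Assumption 2** (Joint monotonicity) There is a map $y:Z\times P\to[-1,1]^d$ such that, on $Z\times P$,
$$\langle A(z,p)-A(z',p'),z-z'\rangle+\langle y(z,p)-y(z',p'),p-p'\rangle\ge0.$$

Our methods never evaluate $y$. The numerical constants in both assumptions are normalizations.

**Lemma 2.1** *Let (1) be convex in $x$, with twice continuously differentiable data and constraints of the form*
$$g(x,p)=g_0(x)-b_g(p),\qquad h(x,p)=h_0(x)-b_h(p).$$
*Suppose that every instance has a KKT point of norm at most $R$. Then the equivalent problem with Lagrangian $\sigma L(Rz,p)$ satisfies Assumptions 1 and 2 for some $\sigma>0$. This factor depends only on $d$, $R$ and bounds for the first two derivatives.*

**Proof** We may take $R=1$. Write $\nu=(\lambda,\mu)$ and $W(z,p):=f(x,p)+\lambda^\top b_g(p)+\mu^\top b_h(p)$. Since $L$ is convex in $x$ and affine in $\nu$,
$$\langle A(z,p),z'-z\rangle\le L(x',\nu,p)-L(x,\nu',p).$$
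Add the same inequality with $(z,p)$ and $(z',p')$ exchanged. The terms containing $g_0$ and $h_0$ cancel, and
$$-\langle A(z,p)-A(z',p'),z-z'\rangle\le W(z',p)-W(z',p')+W(z,p')-W(z,p).$$
Let $M$ bound $\|\nabla^2_{pp}W\|$ on $Z\times P$. By Taylor's formula, the right-hand side is at most $\langle y(z,p)-y(z',p'),p-p'\rangle$ for $y:=Mp-\nabla_pW$. Multiplying the data by a small $\sigma$ gives the required bounds on $y$ and on the Lipschitz constant of $A$. ∎

Constraints that are jointly convex in $(x,p)$, as in [2], take this form after replacing $p$ in them by a new variable $u$ and adding the equation $u=p$.

Let $N_Z$ denote the normal cone of $Z$, and put $T_p(z):=A(z,p)+N_Z(z)$. Our methods produce pairs $(z,r)$ with $z\in Z$ and $r\in T_p(z)$.

**Lemma 2.2** *Let Assumption 1 hold and let $r\in T_p(z)$.*

*(a) For all $q\in P$ we have $\|F(z,q)\|\le8(\|r\|+\|p-q\|)$.*

*(b) We have $-\langle r,z\rangle\le\|r\|$.*

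*(c) Let also Assumption 2 hold. If $q_1,\dots,q_l\in P$ are consecutive points with spacing $\Delta$ on a line parallel to an axis, and $r_j\in T_{q_j}(z_j)$, then*
$$-\sum_{j<l}\langle r_{j+1}-r_j,z_{j+1}-z_j\rangle\le2\Delta.$$

**Proof** Let $z^*$ be a KKT point for $p$ with $\|z^*\|\le1$. Monotonicity gives $\langle r,z-z^*\rangle\ge0$, which implies (b).

For (a) it suffices to take $q=p$, because $r+A(z,q)-A(z,p)\in T_q(z)$. Write $r=s+tz$ with $s\in A(z,p)+N_{\{\lambda\ge0\}}(z)$ and $t\ge0$, where $t=0$ unless $\|z\|=2$. If $\|z\|=2$, then $\langle s,z-z^*\rangle\ge0$ gives
$$2t\le t\langle z,z-z^*\rangle\le3\|r\|.$$
Hence $\|s\|\le4\|r\|$. The component $s_j$ belonging to $\lambda_j$ satisfies $\varphi(-g_j-s_j,\lambda_j)=0$. Since $\varphi$ is 2-Lipschitz in its first argument, $\|F(z,p)\|\le2\|s\|$.

In (c), Assumption 2 and the monotonicity of $N_Z$ bound the $j$th term by $\Delta$ times the increment of one fixed component of $y$. These increments telescope. ∎

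Following [5], we consider the least-squares residual over test parameters. Let $p_1,\dots,p_N$, $N=n^d$, be the centers of the cubes of side $1/n$ that partition $P$. The first task is to find $z_1,\dots,z_N$ with
$$\frac1N\sum_{i=1}^N\|F(z_i,p_i)\|^2\le\varepsilon^2. \tag{2}$$
Gaussian basis functions centered at the $p_i$ can interpolate any values $z_i$. Thus (2) amounts to reducing the objective of [5] to $N\varepsilon^2/2$. The second task is to find a function $\tilde z$, computable without further evaluations, with
$$\|F(\tilde z(p),p)\|\le\varepsilon\quad\text{for all }p\in P. \tag{3}$$

The cost will be described by
$$\mathcal C(n,\varepsilon):=\frac1\varepsilon\sum_{k\in\{0,\dots,n-1\}^d}\frac1{1+\varepsilon\|k\|^2}\ \ge\ \frac{n^d}{\varepsilon+d\varepsilon^2n^2}. \tag{4}$$
If $\varepsilon n^2\le1$, then $\mathcal C\asymp N/\varepsilon$. Otherwise, comparison with an integral gives
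$$\mathcal C(n,\varepsilon)\asymp\begin{cases}\varepsilon^{-3/2},&d=1,\\ \varepsilon^{-2}\log(2\varepsilon n^2),&d=2,\\ \varepsilon^{-2}n^{d-2},&d\ge3.\end{cases}$$

**Remark 2.1** Our results concern residuals, which do not control the distance to the KKT set uniformly in $p$. For $\min\{px\mid -1\le x\le1\}$ and $p>0$, the point $z=0$ has residual $p$ and distance at least one. In particular, the parameter-independent bound in [5, Lemma 4.2] needs an additional hypothesis.

## 3 Least-Squares Residual

We first describe the iteration used at a single parameter $p$. It is the fast extragradient method of Lee and Kim [12], in the constrained form of [4], applied to a shifted operator.

Let an anchor $c\in\mathbb R^m$ and a shift $\bar r\in\mathbb R^m$ be given. Let $\Pi_Z$ be the projection onto $Z$, which clips $\lambda$ and then rescales. Put $B(z):=A(\Pi_Zz,p)-\bar r$. Starting from $z^0=c$ and $e^0=0$, compute
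$$\begin{aligned}v^k&=\frac{kz^k+c}{k+1},&\hat z^k&=v^k-\frac{k}{2(k+1)}e^k,\\ z^{k+1}&=\Pi_Z\big(v^k-\tfrac12B(\hat z^k)\big),\quad&e^{k+1}&=2(v^k-z^{k+1})+B(z^{k+1})-B(\hat z^k).\end{aligned} \tag{5}$$
Each step takes two evaluations. Inequality (6) below is the known Lyapunov estimate for this method. We retain a further term in its proof to obtain (7).

**Lemma 3.1** *Let Assumption 1 hold. For $k\ge1$ we have $\bar r+e^k\in T_p(z^k)$ and*
$$\langle e^k,z^k-c\rangle\le-\tfrac k4\|e^k\|^2. \tag{6}$$
*For every $\delta>0$ there is a first index $k\ge1$ with $\|e^k\|\le\delta$, and this index satisfies*
$$\langle e^k,z^k-c\rangle\le-\tfrac{k-1}{32}\delta^2. \tag{7}$$

**Proof** The projection gives $2(v^k-z^{k+1})-B(\hat z^k)\in N_Z(z^{k+1})$, which proves the inclusion. Put
$$\zeta_k=z^k-c,\qquad a_k=ke^k,\qquad \hat a=2(k+1)(v^k-z^{k+1}).$$
Then $(k+1)\zeta_{k+1}=k\zeta_k-\hat a/2$. By monotonicity, or trivially for $k=0$,
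$$0\le k(k+1)\langle e^{k+1}-e^k,\zeta_{k+1}-\zeta_k\rangle=\langle a_k,\zeta_k+\hat a/2\rangle-\langle a_{k+1},\zeta_{k+1}+\hat a/2\rangle.$$
For $V_k:=\langle a_k,\zeta_k\rangle+\frac14\|a_k\|^2$ this means
$$V_{k+1}-V_k\le\tfrac14\big(\|a_{k+1}-\hat a\|^2-\|a_k-\hat a\|^2\big).$$
Since $B$ is 1-Lipschitz,
$$\|a_{k+1}-\hat a\|\le(k+1)\|z^{k+1}-\hat z^k\|=\tfrac12\|a_k-\hat a\|.$$
Consequently,
$$V_{k+1}-V_k\le-\tfrac3{16}\|a_k-\hat a\|^2\le-\tfrac1{12}\|a_{k+1}-a_k\|^2.$$
As $V_0=0$, we obtain
$$k\langle e^k,\zeta_k\rangle\le-\tfrac14\|a_k\|^2-\tfrac1{12}\|a_k-a_{k-1}\|^2\le-\tfrac1{16}\|a_{k-1}\|^2.$$
The first inequality gives (6), and $e^k\to0$ follows because $Z$ is bounded. The second gives (7), since $\|a_{k-1}\|\ge(k-1)\delta$ at the stopping index and $(k-1)/k\ge1/2$ for $k\ge2$. ∎

With $c=\bar r=0$, Lemma 2.2(b) and (6) give $\|e^k\|\le4/k$. This is the usual cost $O(1/\varepsilon)$ of one instance.

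To couple the instances, choose edge weights $w_{ij}=w_{ji}\ge0$ and node weights $w_{i0}\ge0$. They define a symmetric matrix $\mathcal L\in\mathbb R^{N\times N}$ through
$$\langle r,\mathcal Lz\rangle:=\sum_{i,j}\mathcal L_{ij}\langle r_i,z_j\rangle=\sum_{i<j}w_{ij}\langle r_i-r_j,z_i-z_j\rangle+\sum_iw_{i0}\langle r_i,z_i\rangle. \tag{8}$$
We take a connected graph with some positive node weight, so that $\mathcal L$ is positive definite. Factor it as $\mathcal L=C^\top\operatorname{diag}(\kappa)\,C$, with $C$ unit lower triangular. For $j<i$ put $\pi_{ij}:=-C_{ij}$, and define
$$\bar z_i:=\sum_{j<i}\pi_{ij}z_j,\qquad\bar r_i:=\sum_{j<i}\pi_{ij}r_j,\qquad e_i:=r_i-\bar r_i.$$
The vector $\bar z_i$ is the value at $p_i$ of the interpolant of $z_1,\dots,z_{i-1}$ with kernel $\mathcal L^{-1}$. The factorization yields
$$\langle r,\mathcal Lz\rangle=\sum_i\kappa_i\langle e_i,z_i-\bar z_i\rangle. \tag{9}$$
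On a grid, Lemma 2.2 bounds (8) from below. Lemma 3.1 allows us to push the terms of (9) down, one after another. All our upper bounds come from comparing these two expressions.

Let $D$ be a nonnegative diagonal matrix and $G:=C^{-\top}DC^{-1}$.

**Algorithm 1** For $i=1,\dots,N$, perform $k_i:=1+\lfloor4G_{ii}/\kappa_i\rfloor$ steps of (5) with parameter $p_i$, shift $\bar r_i$ and anchor
$$c_i:=\bar z_i-\frac2{\kappa_i}\sum_{j<i}G_{ij}e_j.$$
Set $z_i:=z^{k_i}$ and $r_i:=\bar r_i+e^{k_i}$.

**Theorem 3.1** *Let Assumption 1 hold. Algorithm 1 uses at most $2N+8\operatorname{tr}(D\mathcal L^{-1})$ evaluations and returns $r_i\in T_{p_i}(z_i)$ with*
$$\sum_iD_{ii}\|r_i\|^2\le-\langle r,\mathcal Lz\rangle.$$

**Proof** Since $e=Cr$, the left-hand side equals $\sum_{i,j}G_{ij}\langle e_i,e_j\rangle$. By (9) and the choice of the anchors,
$$\sum_iD_{ii}\|r_i\|^2+\langle r,\mathcal Lz\rangle=\sum_i\big(G_{ii}\|e_i\|^2+\kappa_i\langle e_i,z_i-c_i\rangle\big).$$
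Every summand is nonpositive by (6). The count follows from $\sum_iG_{ii}/\kappa_i=\operatorname{tr}(D\mathcal L^{-1})$. ∎

**Theorem 3.2** *Let Assumptions 1 and 2 hold, $0<\varepsilon\le1$ and $n\le1/\varepsilon$. For every ordering of the test parameters, Algorithm 1 with suitable $\mathcal L$ and $D$ achieves (2) with $O(\mathcal C(n,\varepsilon))$ evaluations.*

**Proof** We prove a weighted estimate for later use. Let $0<\delta\le1/n$, and let $\omega_i\ge1$ satisfy $\sum_i\omega_i\le2N$. With the Laplacian $\mathcal L_0$ of the nearest-neighbor graph, take
$$\mathcal L=I+\delta n^2\mathcal L_0,\qquad D=\delta^{-1}\operatorname{diag}(\omega).$$
The edges form $dn^{d-1}$ lines with spacing $1/n$. Theorem 3.1 and Lemma 2.2(b),(c) give
$$\delta^{-1}\sum_i\omega_i\|r_i\|^2\le2d\delta N+\sum_i\|r_i\|.$$
Inserting $\|r_i\|\le\delta/2+\omega_i\|r_i\|^2/(2\delta)$, we obtain
$$\sum_i\omega_i\|r_i\|^2\le5d\,\delta^2N. \tag{10}$$

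It remains to bound the trace. Denote the coordinates of $p$ by $p^{(a)}$ and put
$$\chi_k(p):=\prod_{a:\,k_a\ne0}\sqrt2\cos(\pi k_ap^{(a)}),\qquad k\in\{0,\dots,n-1\}^d. \tag{11}$$
These functions are orthonormal for the average over the test parameters. They are eigenvectors of $\mathcal L_0$ with eigenvalues $\sum_a4\sin^2(\pi k_a/2n)\ge\|k\|^2/n^2$. Hence
$$(\mathcal L^{-1})_{ii}\le\frac{2^d}N\sum_k\frac1{1+\delta\|k\|^2},\qquad\operatorname{tr}(D\mathcal L^{-1})\le2^{d+1}\mathcal C(n,\delta).$$
By (4), also $N\lesssim\mathcal C(n,\delta)$. Thus (10) costs $O(\mathcal C(n,\delta))$ evaluations.

Now choose $\omega_i=1$ and $\delta=\varepsilon/(8\sqrt{5d})$. Lemma 2.2(a) gives (2), and $\mathcal C(n,\delta)\le(\varepsilon/\delta)^2\mathcal C(n,\varepsilon)$. ∎

**Remark 3.1** For $\omega_i=1$, the estimate in Theorem 3.1 mimics the energy identity of the elliptic regularization $0\in T_p(z)+\delta z-\delta^2\Delta_pz$. The algorithm obtains it without solving this coupled system. For $n=1/\delta$, the average number of steps is at most $1+4N^{-1}\operatorname{tr}(\mathcal L_0+\delta I)^{-1}$. This quantity stays bounded exactly in the dimensions in which the simple random walk is transient.

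## 4 Uniform Residual

We now turn to (3). Near a jump of the solution some instances may need many steps, and the location of these instances is unknown. We therefore use a stopping test. Its analysis needs the following standard properties of the interpolation weights.

**Lemma 4.1** *Let $\psi_i$ be the $i$th column of $C^{-1}$. It is the unique minimizer of $u^\top\mathcal Lu$ subject to $u_i=1$ and $u_j=0$ for $j<i$, and the minimum is $\kappa_i$. Moreover,*
$$\kappa_i\pi_{ij}=\sum_{t\ge i}w_{jt}\psi_i(t)\ge w_{ij}\quad(j<i),\qquad\kappa_i\Big(1-\sum_{j<i}\pi_{ij}\Big)\ge w_{i0}.$$

**Proof** The constraints say that $(Cu)_i=1$ and $(Cu)_j=0$ for $j<i$. The first claim follows from $u^\top\mathcal Lu=\sum_j\kappa_j(Cu)_j^2$. Replacing $u$ by $|u|$ does not increase this form, so $\psi_i\ge0$.

The vector $\mathcal L\psi_i$ has entries $-\kappa_i\pi_{ij}$ for $j<i$, $\kappa_i$ for $j=i$, and zero for $j>i$. Computing its $j$th entry from (8) gives the first relation. Its entries sum to $\sum_tw_{t0}\psi_i(t)\ge w_{i0}$, which gives the second. ∎

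**Theorem 4.1** *Let Assumptions 1 and 2 hold and $0<\varepsilon\le1/2$. A piecewise constant function satisfying (3) can be computed deterministically with*
$$O(\varepsilon^{-3/2})\ \ (d=1),\qquad O(\varepsilon^{-2}\log^2(1/\varepsilon))\ \ (d=2),\qquad O(\varepsilon^{-d})\ \ (d\ge3)$$
*evaluations.*

**Proof** Let $\delta=2^{-J}$ with $J$ even. We compute pairs with $\|r_i\|\lesssim\delta$ on a grid of spacing $\delta$, and let $\tilde z(p)$ be the value at a nearest grid point. By Lemma 2.2(a), a sufficiently small $\delta\asymp\varepsilon$ then gives (3).

*The case $d=2$.* Take $n=1/\delta$. Let $\mathcal B$ be the set of test parameters for which no pair has been accepted yet. Run Algorithm 1 with $\omega_i=N/|\mathcal B|$ on $\mathcal B$ and $\omega_i=1$ elsewhere. By (10), at least half of the points of $\mathcal B$ have $\|r_i\|^2\le20\delta^2$. Accept these pairs and repeat. There are $O(\log N)$ rounds, each with $O(\delta^{-2}\log(1/\delta))$ evaluations.

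*The graph for $d\ne2$.* Let $\Gamma_l:=2^{-l}\mathbb Z^d\cap P$ for $l_0\le l\le J$, where
$$\begin{aligned}l_0&=J/2,&w_l&=\delta^{-2}2^{(l-l_0)/2}&&\text{if }d=1,\\ l_0&=0,&w_l&=\delta^{-2}2^{(J-l)(d-2-1/d)}&&\text{if }d\ge3.\end{aligned}$$
The test parameters are now the $N$ points of $\Gamma_J$. For each $l$, join nearest neighbors of $\Gamma_l$ by edges of weight $w_l$. Give the points of $\Gamma_{l_0}$ node weight $w_{l_0}$, and all other points node weight zero.

Put $\delta_l:=w_l^{-1/2}$ and $B_l:=w_l2^{l(d-2)}$. Then $\sum_l\delta_l\lesssim\delta$ and
$$B_l=\delta^{-3/2}2^{-(l-l_0)/2}\ \ (d=1),\qquad B_l=\delta^{-d}2^{-(J-l)/d}\ \ (d\ge3). \tag{12}$$

The *level* of a point is the smallest $l$ for which it lies in $\Gamma_l$. We order the points by classes. The first class is $\Gamma_{l_0}$. Then, for $l=l_0+1,\dots,J$ and within each level for $a=1,\dots,d$, we take the points of level $l$ that have exactly $a$ coordinates equal to odd multiples of $2^{-l}$. Each such point has an edge of weight $w_l$ to an earlier class.

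*The method.* At a point $p_i$ of level $l$, run (5) with anchor $\bar z_i$ and shift $\bar r_i$. Stop at the first $k_i\ge1$ with $\|e^{k_i}\|\le\delta_l$. Set $z_i:=z^{k_i}$ and $r_i:=\bar r_i+e^{k_i}$.

*The pivots.* There is $\gamma=\gamma(d)$ such that $\kappa_i\le\gamma w_l$ at level $l$. For $d\ge3$, insert the $i$th unit vector into Lemma 4.1 to get
$$\kappa_i\le w_l+2d\sum_{t\ge l}w_t\lesssim w_l.$$
For $d=1$, insert the hat function with center $p_i$ and half-width $2^{-l}$ to get
$$\kappa_i\le w_l+\sum_{t\ge l}2^{1+l-t}w_t\lesssim w_l.$$
Let $s_i$ be the sum of the $\pi_{ij}$ over the earlier points of the same class. Lemma 4.1, applied to the edge to an earlier class or to the node weight, gives $1-s_i\ge w_l/\kappa_i$. Therefore
$$\kappa_i\ge w_l,\qquad s_i\le1-1/\gamma. \tag{13}$$

*The residuals.* Consider a class of level $l$. Let $\rho$ bound the norms of the residuals in all earlier classes, with $\rho=0$ for the first class. By induction within the class,
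$$\|r_i\|\le(1-s_i)\rho+s_i(\rho+\gamma\delta_l)+\delta_l\le\rho+\gamma\delta_l.$$
It follows that $\max_i\|r_i\|\le d\gamma\sum_l\delta_l\lesssim\delta$.

*The cost.* By (13), $\kappa_i\delta_l^2\ge1$. Hence (7), (9) and Lemma 2.2 give
$$\frac1{32}\sum_i(k_i-1)\le-\langle r,\mathcal Lz\rangle\le\sum_l 2d\,w_l2^{-l}(2^l+1)^{d-1}+w_{l_0}\sum_{p_i\in\Gamma_{l_0}}\|r_i\|.$$
The first sum on the right is $O(\sum_lB_l)$. The last term is $O(B_{l_0}4^{l_0}\delta)$, and $4^{l_0}\delta\le1$. The assertion follows from (12) and $N\lesssim\delta^{-d}$. ∎

The interpolation does not consume these savings. Its coefficients depend on the graph and its weights, and no evaluations are needed to compute them. We count the remaining operations on vectors in $\mathbb R^m$. The decay estimate below uses Agmon's method of exponential weights [1]. For related decay of Cholesky factors, see [17].

**Theorem 4.2** *Under the assumptions of Theorem 4.1, its bounds can be attained with $O(1)$ vector operations per evaluation and $O(\varepsilon^{-d}\log^d(1/\varepsilon))$ further vector operations. This count excludes the computation of the scalar interpolation coefficients, whose cost does not depend on $m$.*

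**Proof** Let first $d=2$, and factor $\mathcal L+tD=C(t)^\top\operatorname{diag}(\kappa(t))\,C(t)$. In the reverse of a nested dissection ordering, the factors $C(t)$ share a pattern of $O(N\log N)$ nonzero entries [8]. Differentiation at $t=0$ shows that the strictly lower triangular part of $G$ is $\operatorname{diag}(\kappa)\dot CC^{-1}$. Hence $c_i=\bar z_i-2\sum_{j<i}\dot C_{ij}r_j$. Each of the $O(\log N)$ rounds therefore needs $O(N\log N)$ further vector operations.

Let now $d\ne2$. The first class involves $O(N)$ coefficients in total. Fix $p_i$ of level $l>l_0$ and put $\ell:=2^{-l+(J-l)/(2d)}$. Consider a scalar grid function $u$ that vanishes on $\Gamma_{l-1}$. Write $\mathcal E(u)=u^\top\mathcal Lu$, and let $\|u\|_t$ be the Euclidean norm of its restriction to $\Gamma_t$.

Rounding down maps $\Gamma_t$ to $\Gamma_{t-1}$. It is at most $2^d$ to one and moves each point along at most $d$ edges of weight $w_t$. Thus
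$$\|u\|_t\le2^{d/2}\|u\|_{t-1}+O\big((\mathcal E(u)/w_t)^{1/2}\big).$$
Since $w_t2^{td}$ grows geometrically, we obtain, using (12) for the second estimate,
$$\|u\|_t^2\lesssim\frac{2^{(t-l)d}}{w_l}\mathcal E(u)\quad(t\ge l),\qquad\sum_{t\ge l}w_t4^{-t}\|u\|_t^2\lesssim\ell^2\mathcal E(u). \tag{14}$$

Take $u_j=\theta_j\psi_i(j)$ with $\theta_j=\exp(\beta\|p_j-p_i\|/\ell)$ and $0<\beta\le1$. Expanding the squares and using the entries of $\mathcal L\psi_i$ from Lemma 4.1 gives
$$\mathcal E(u)=\kappa_i+\sum_{j<j'}w_{jj'}\psi_i(j)\psi_i(j')(\theta_j-\theta_{j'})^2.$$
Only edges of length $2^{-t}\le2^{-l}\le\ell$ contribute. By (14), the sum is $O(\beta^2\mathcal E(u))$. For a small $\beta=\beta(d)$ it follows that $\mathcal E(u)\le2\kappa_i$, and then $\|u\|_J^2\lesssim N$. The formula in Lemma 4.1 now yields
$$\pi_{ij}\lesssim N^2\exp(-\beta\|p_j-p_i\|/\ell).$$

Omit from $\bar z_i$ and $\bar r_i$ all terms with $\|p_j-p_i\|>c_1J\ell$. The bound on the residuals is unaffected, because we only remove nonnegative weights. All $z_j$ and $r_j$ are bounded, and $N$ and $\sum_i\kappa_i$ are $2^{O(J)}$. For large $c_1=c_1(d)$, the omission therefore changes the right-hand side of (9) by at most one, so the bound on the cost persists. The number of retained terms is
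$$O\Big(\sum_l2^{ld}\,2^{(J-l)/2}J^d\Big)=O(NJ^d).\qquad∎$$

## 5 Lower Bounds

We allow any randomized method that makes at most $Q$ evaluations and succeeds with probability at least $1/2$ on every problem of the class. Other computations are free, the form of the approximation is arbitrary, and the number of variables is unrestricted.

Our examples contain a linear system with a random orthogonal matrix. Lower bounds for one right-hand side are known [6, 15, 18], and hiding information by random rotations is standard. We need a version for several primal and dual right-hand sides.

Let $U$ be uniformly distributed on the orthogonal group of $\mathbb R^M$. Let $E\in\mathbb R^{M\times K}$ consist of the first $K$ columns of the identity, and put
$$S:=I-(1-\varepsilon)U.$$

**Lemma 5.1** *Fix $K$, $Q$ and $\varepsilon\in(0,1)$. Suppose that a method forms at most $Q$ products with each of $U$ and $U^\top$, and then returns $u_j\in\mathbb R^K$ and $v_j,\mu_j\in\mathbb R^M$ for $j=1,\dots,K$. Put*
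$$\Theta^2:=\sum_j\big(\|Sv_j-Eu_j\|^2+\|S^\top\mu_j\|^2+\varepsilon\|u_j\|^2\big).$$
*With probability tending to one as $M\to\infty$, uniformly over all methods, we have $\|S^{-1}E\|\le\varepsilon^{-1/2}$ and*
$$\sum_j\big(|(u_j)_j|+|(E^\top\mu_j)_j|\big)\lesssim\sqrt{Q+K}\;\Theta. \tag{15}$$

**Proof** Fix the internal randomness of the method. We write $o(1)$ for quantities whose norms tend to zero in probability, uniformly over the methods.

At each stage, the products formed so far determine $U$ on a subspace $\mathcal D$. Conditionally on them, $U$ is uniform among the orthogonal matrices with this restriction. A product that carries new information is equivalent to one of the following steps.

- A *forward step* reveals $q'=Uq$ for a unit vector $q\perp\mathcal D$ and adds $q$ to $\mathcal D$.
- A *backward step* reveals $q'=U^\top q$ for a unit vector $q\perp U\mathcal D$ and adds $q'$ to $\mathcal D$.

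The vector $q'$ is uniform on the unit sphere of $(U\mathcal D)^\perp$ or $\mathcal D^\perp$, respectively. All previously known spaces have bounded dimension, so
$$\text{the projection of }q'\text{ onto }\operatorname{ran}E+\mathcal D+U\mathcal D+\mathbb Rq\text{ is }o(1). \tag{16}$$

Apply (16) inductively to the products that generate $Ue,U^2e,\dots$ from a column $e$ of $E$. It gives $E^\top U^lE=o(1)$ for each fixed $l\ne0$. By the Neumann series,
$$(S^{-1}E)^\top S^{-1}E=\frac1{\varepsilon(2-\varepsilon)}I+o(1),$$
which proves the first assertion.

For the second, append the products $Uv_j$ and $U^\top\mu_j$ to the method. At the end we then have $v_j\in\mathcal D$ and $\mu_j\in U\mathcal D$, after at most $2Q+2K$ steps.

We construct matrices $X_+,X_-\in\mathbb R^{K\times M}$, initially zero, and write $Y=E^\top+X_++X_-$. In each step put $b:=Yq$. Add $bq'^\top$ to $X_+$ in a forward step and to $X_-$ in a backward step. The rows of $X_+$ then lie in $U\mathcal D$, and those of $X_-$ lie in $\mathcal D$. With the orthogonal projector $\Pi$ onto $\mathcal D$, we claim that, up to $o(1)$,
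$$\begin{aligned}X_\pm E&=0,&X_+U\Pi&=(E^\top+X_+)\Pi,\\ Y(I-\Pi)Y^\top&=I,\qquad&X_-\Pi&=(E^\top+X_-)U\Pi.\end{aligned} \tag{17}$$

These relations hold initially. Assume them before a step, and read the following equalities up to $o(1)$. The two relations on the right give $YU\Pi=Y\Pi$. Hence $Y(I-U\Pi U^\top)Y^\top=I$ as well, and $\|b\|\le1+o(1)$ for both kinds of step.

By (16), the update preserves $X_\pm E=0$, and it preserves the two relations on the right on the old space $\mathcal D$. It increases both $YY^\top$ and $Y\Pi Y^\top$ by $bb^\top$. It remains to check the relations on the right on the new direction. In a forward step, $X_-q=0$. After the update,
$$X_+q'=b=(E^\top+X_+)q,\qquad X_-q=0=(E^\top+X_-)q'.$$
In a backward step the same holds with $X_+$ and $X_-$ exchanged. This proves (17).

Each update is orthogonal to the earlier ones and to $E^\top$, up to $o(1)$. Therefore the squared Frobenius norms of $Y$ and of $Y_+:=E^\top+X_+$ are at most $2Q+3K+o(1)$. From (17),
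$$\begin{aligned}Y\big((I-U)v_j-Eu_j\big)&=-u_j+o(1)(\|u_j\|+\|v_j\|),\\ Y_+(I-U^\top)\mu_j&=E^\top\mu_j+o(1)\|\mu_j\|.\end{aligned} \tag{18}$$
Since $\|S^{-1}\|\le1/\varepsilon$, the first assertion gives
$$\varepsilon\|v_j\|\le\|Sv_j-Eu_j\|+\sqrt\varepsilon\|u_j\|,\qquad\varepsilon\|\mu_j\|\le\|S^\top\mu_j\|.$$
Thus the errors in (18) are $o(1)\Theta$. Because $I-U=S-\varepsilon U$, we also have
$$\sum_j\big(\|(I-U)v_j-Eu_j\|^2+\|(I-U^\top)\mu_j\|^2\big)\lesssim\Theta^2.$$
Take the $j$th components in (18), sum their absolute values, and apply the Cauchy–Schwarz inequality. This gives (15). ∎

We will also use the consequence
$$\|E^\top\mu\|\le\varepsilon^{-1/2}\|S^\top\mu\|. \tag{19}$$
In all problems below, an evaluation requires one product with $U$ and one with $U^\top$. For large $M$ there is therefore an outcome in which the method succeeds and the conclusions of Lemma 5.1 hold. We argue for such an outcome.

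**Theorem 5.1** *There is $\varepsilon_0(d)>0$ such that, for $\varepsilon\le\varepsilon_0$ and $n\le1/\varepsilon$, achieving (2) on the class defined by Assumptions 1 and 2 requires $Q\gtrsim\mathcal C(n,\varepsilon)$. This holds already for the equality constrained quadratic programs in the class. Consequently, (3) requires $Q\gtrsim\mathcal C(\lfloor1/\varepsilon\rfloor,\varepsilon)$.*

**Proof** Let $n':=\min\{n,\lfloor c_0/\varepsilon\rfloor\}$, where $c_0\in[\varepsilon_0,1]$ is fixed below. Put $K=(n')^d$ and $\mathcal C'=\mathcal C(n',\varepsilon)$. For $k\in\{0,\dots,n'-1\}^d$ define
$$a_k:=\frac1{\sqrt{\mathcal C'}\,(1+\varepsilon\|k\|^2)}.$$
Then
$$\sum_ka_k^2(1+\varepsilon\|k\|^2)=\varepsilon,\qquad\sum_ka_k=\varepsilon\sqrt{\mathcal C'}. \tag{20}$$
With the functions (11), put $\tau(p):=\sigma(a_k\chi_k(p))_k\in\mathbb R^K$. For a small $\sigma=\sigma(d)$, (20) shows that $\tau$ is 1-Lipschitz and $\|\tau\|\le\sqrt\varepsilon/2$. Consider
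$$\min_{u,v}\ \frac\sigma2\|u-\tau(p)\|^2\quad\text{s.t.}\quad\sigma(Sv-Eu)=0.$$
Its KKT point $(\tau,S^{-1}E\tau,0)$ has norm at most one, and
$$A=\sigma\big(u-\tau(p)-E^\top\mu,\ S^\top\mu,\ Eu-Sv\big).$$
Thus Assumption 1 holds for small $\sigma$. Assumption 2 holds with $y=p$, since differences satisfy
$$\langle\Delta A,\Delta z\rangle=\sigma\langle\Delta u-\Delta\tau,\Delta u\rangle\ge-\tfrac\sigma4\|\Delta p\|^2.$$

Let $z_1,\dots,z_N$ satisfy (2), and form $(u_k,v_k,\mu_k):=N^{-1}\sum_i\chi_k(p_i)z_i$. With the unit vectors $\mathbf e_k\in\mathbb R^K$, Bessel's inequality gives
$$\sum_k\big(\|u_k-E^\top\mu_k-\sigma a_k\mathbf e_k\|^2+\|S^\top\mu_k\|^2+\|Sv_k-Eu_k\|^2\big)\le\varepsilon^2/\sigma^2.$$
By (19) and (20), $\sum_k\|u_k\|^2\lesssim\varepsilon$, so $\Theta\lesssim\varepsilon$. Lemma 5.1 yields
$$\sigma\varepsilon\sqrt{\mathcal C'}=\sigma\sum_ka_k\le\sum_k\big(|(u_k)_k|+|(E^\top\mu_k)_k|\big)+\sqrt K\,\varepsilon/\sigma\lesssim\varepsilon\sqrt{Q+K}.$$
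Hence $Q+K\gtrsim\mathcal C'$, with a constant independent of $c_0$. By (4), $K\le(\varepsilon+dc_0^2)\mathcal C'$. For small $c_0$ and $\varepsilon_0$ we conclude that $Q\gtrsim\mathcal C'$.

Finally, the summand in (4) decreases in each coordinate of $k$. Therefore $\mathcal C'\ge(n'/n)^d\,\mathcal C(n,\varepsilon)\gtrsim\mathcal C(n,\varepsilon)$. ∎

The function $\tau$ in this proof can have large second derivatives. The next example shows that the powers of $\varepsilon$ in Theorem 4.1 are also optimal in the narrower setting of Lemma 2.1, with uniformly bounded first and second derivatives.

**Example 5.1** Partition $P$ into $K=H^{-d}$ cubes of side $H\le\sqrt\varepsilon$ with centers $p_j$. Let $\beta$ be a fixed smooth function supported in $(-1/2,1/2)^d$, with $0\le\beta\le\beta(0)=1$. Consider
$$\min_{u,v}\ \frac12\|u\|^2-\frac{H^2}2\sum_j\beta\Big(\frac{p-p_j}H\Big)\sin\frac{u_j}H\quad\text{s.t.}\quad Sv-Eu=0.$$
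The objective is convex in $(u,v)$, and its first two derivatives in $(u,v,p)$ are $O(1)$ on $Z\times P$. The KKT point has $\|u\|\le H/2$, $\|v\|\le1/2$ and $\mu=0$. After multiplying the data by some $\sigma(d)$, both assumptions hold.

Let $H\ge8\varepsilon/\sigma$. A point with residual at most $\varepsilon$ at $p_j$ satisfies
$$\big\|u-E^\top\mu-\tfrac H2\cos(u_j/H)\,\mathbf e_j\big\|\le\varepsilon/\sigma.$$
By (19), $\|u\|\lesssim\sqrt\varepsilon$. Either $|u_j|\ge H$ or the cosine is at least $1/2$. In both cases $|u_j|+|(E^\top\mu)_j|\ge H/8$.

Lemma 5.1, applied to the outputs at the $K$ centers, gives $Q+K\gtrsim KH^2/\varepsilon^2$. For small $\varepsilon$, the choice $H\asymp\sqrt\varepsilon$ shows that (3) requires $Q\gtrsim\varepsilon^{-3/2}$ when $d=1$. For $d\ge2$, taking $H/\varepsilon$ large but bounded gives $Q\gtrsim\varepsilon^{-d}$. ◇

Without Assumption 2, solving the instances separately is optimal.

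**Example 5.2** Let $n\le c_0/\varepsilon$, $K=N$, $f=0$ and $t_k=(k-\frac12)/n$ for $k=1,\dots,n$. The variables are $v\in\mathbb R^M$ and $\xi^a\in\mathbb C^{n^a}$ for $a=1,\dots,d$, with complex numbers regarded as pairs of reals. Put $\xi^0:=3^{-d-1}$ and impose
$$\Big(\frac1n+\mathrm i\,(p^{(a)}-t_k)\Big)\xi^a_{\alpha,k}=\frac1n\xi^{a-1}_\alpha,\qquad Sv=\sqrt\varepsilon\,E\operatorname{Re}\xi^d,$$
for all $a$, $k$ and $\alpha\in\{1,\dots,n\}^{a-1}$. This is a linear system whose matrix is affine in $p$ and has norm $O(1)$. Its solution satisfies
$$\xi^a(p)=\xi^{a-1}(p)\otimes\eta(p^{(a)}),\qquad\eta_k(t):=\frac1{1+\mathrm in(t-t_k)},\qquad\|\eta(t)\|\le3.$$
With zero multipliers it is a KKT point of norm at most one. Hence Assumption 1 holds after scaling the equations by some $\sigma(d)$.

By induction on $a$, every point $z$ satisfies $\|\xi^d-\xi^d(p)\|\lesssim n\|F(z,p)\|$. The components of $\xi^d$ are indexed by the test parameters, and the $j$th component of $\xi^d(p_j)$ equals $\xi^0$.

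Given outputs satisfying (2), let $u_j:=\sqrt\varepsilon\operatorname{Re}\xi^d$ for the output at $p_j$. For small $c_0(d)$,
$$\sum_j|(u_j)_j|\gtrsim\sqrt\varepsilon N,\qquad\sum_j\|u_j\|^2\lesssim\varepsilon N.$$
Lemma 5.1 with $\mu_j=0$ gives $\sqrt\varepsilon N\lesssim\sqrt{Q+N}\,\varepsilon\sqrt N$. For small $\varepsilon$, this means $Q\gtrsim N/\varepsilon$. Under Assumption 1 alone, task (3) thus has complexity $\Theta(\varepsilon^{-d-1})$. ◇

## 6 Conclusion and Outlook

Under Assumptions 1 and 2, reducing the least-squares KKT residual to a small accuracy $\varepsilon$ on a grid of spacing $1/n\ge\varepsilon$ takes $\Theta(\mathcal C(n,\varepsilon))$ evaluations. Joint treatment of the instances begins to pay when the spacing falls below $\sqrt\varepsilon$. At spacing proportional to $\varepsilon$ and with at least three parameters, a bounded average number of steps per test parameter suffices, even for a uniform guarantee. In this amortized sense, and for the updates constructed here, the expectation of cheap re-training in [5] is correct. It fails in the worst case for one or two parameters, and for parameters in the constraint matrix.

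Several questions remain. For $d=2$, the upper and lower bounds for the uniform residual differ by a factor $\log(1/\varepsilon)$. Our uniform approximation is piecewise constant, and we have not shown that a continuous one, such as a Gaussian interpolant, can be obtained at the same cost. Finally, the lower bounds do not cover methods with access to the full constraint Jacobian or problems with a fixed number of variables.
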